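# Plurality Consensus in the Gossip Model: A Formula for the Convergence Time of the Undecided-State Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Undecided-State Dynamics in the synchronous gossip model on the complete graph. Each of $n$ agents starts with one of $k$ colors, and the color communities have sizes $\bar c_1>\bar c_2\ge\dots\ge\bar c_k$. Becchetti, Clementi, Natale, Pasquale and Silvestri placed the convergence time between $\Omega(\mathsf{md})$ and $O(\mathsf{md}\log n)$, where $\mathsf{md}=\sum_i(\bar c_i/\bar c_1)^2$ is the monochromatic distance. Their upper bound assumes a constant multiplicative bias and $k=O((n/\log n)^{1/3})$.

We determine the convergence time, including its leading constants, for every $k$ and every configuration whose bias $s=\bar c_1-\bar c_2$ is at least a large constant times $\sqrt{n\ln n}$. With high probability the plurality color wins, after

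$$
\Big(1+O\big(\tfrac{\sqrt{n\ln n}}{s}\big)\Big)\sum_{i=2}^k\omega_i\ln\frac{\bar c_1^2}{\bar c_1^2-\bar c_i^2}\;+\;\log_2\frac{n^2}{\sum_i\bar c_i^2}\;+\;O(\log\mathsf{md}+\log\log n)
$$

rounds. The weights $\omega_i$ are explicit absolute constants that tend to $2$. If in addition the multiplicative bias is constant and $\bar c_1\le0.99n$, the time is $\Theta(\mathsf{md}+\log(n/\bar c_1)+\log\log n)$, which closes the logarithmic gap. The bias condition is optimal up to its constant: from every configuration with $s=o(\sqrt{n\log n})$, the plurality fails to win with probability $n^{-o(1)}$.

**Keywords.** Gossip Algorithms, Plurality Consensus, Undecided-State Dynamics, Potential Functions.

## 1 Introduction

In *Plurality Consensus*, each of $n$ anonymous agents initially holds a color in $[k]$, and all agents must end with the color that was most frequent at the start. We write $\bar{\mathbf c}=\langle\bar c_1,\dots,\bar c_k\rangle$ for the initial sizes of the color communities, in non-increasing order, and call $s=\bar c_1-\bar c_2$ the *bias*. An event holds *with high probability* (w.h.p.) if its probability is at least $1-n^{-a}$ for a constant $a>0$. In our positive results $a$ can be fixed arbitrarily.

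The *Undecided-State Dynamics* [2, 13] solves this task with one extra state. In each round every agent looks at one random agent. A colored agent that sees a different color becomes undecided, and an undecided agent copies what it sees.

Becchetti, Clementi, Natale, Pasquale and Silvestri [4] showed that the speed of this dynamics depends on the whole initial configuration, through the *monochromatic distance*

$$
\mathsf{md}(\bar{\mathbf c})=\sum_{i=1}^k\Big(\frac{\bar c_i}{\bar c_1}\Big)^2 .
$$

Their main theorem assumes $k=O((n/\log n)^{1/3})$ and $\bar c_1\ge(1+\alpha)\bar c_2$ for a constant $\alpha>0$. It states that the plurality wins within $O(\mathsf{md}(\bar{\mathbf c})\log n)$ rounds w.h.p. They also give a lower bound of $\Omega(\mathsf{md}(\bar{\mathbf c}))$ for $k=O((n/\log n)^{1/6})$. This leaves a logarithmic gap, and the upper bound covers neither larger numbers of colors nor smaller biases.

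**Our Contributions.** We give a formula for the convergence time $T$. For real $y\ge1$ let

$$
L(y)=\frac1{\ln\frac{2y}{2y-1}},\qquad\text{and put}\qquad\omega_2=L(2),\quad\omega_i=L(i)-L(i-1)\ \ (i\ge3).
$$

Thus $\omega_2\approx3.476$, $\omega_3\approx2.009$, and $\omega_i\to2$. Define

$$
\bar\Psi=\sum_{i=2}^k\omega_i\ln\frac{\bar c_1^2}{\bar c_1^2-\bar c_i^2},
\qquad
T^*=\bar\Psi+\log_2\frac{n^2}{\sum_i\bar c_i^2}. \tag{1}
$$

Our main result is Theorem 12. It holds for every $k$ and every initial configuration with $s\ge A\sqrt{n\ln n}$, where $A$ is a large constant. It states that w.h.p. the plurality wins and

$$
|T-T^*|=O\Big(\frac{\sqrt{n\ln n}}{s}\,\bar\Psi+\log\mathsf{md}(\bar{\mathbf c})+\log\log n\Big).
$$

In particular, $T=(1+o(1))T^*$ whenever $s=\omega(\sqrt{n\log n})$ and $T^*=\omega(\log\log n)$.

Suppose now that $\bar c_1\ge(1+\alpha)\bar c_2$. Then the bias condition only asks that $\bar c_1$ be a large constant times $\sqrt{n\ln n}$. This is automatic for $k$ up to a small constant times $\sqrt{n/\ln n}$. In this case Corollary 13 gives

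$$
T=O\big(\mathsf{md}(\bar{\mathbf c})+\log(n/\bar c_1)+\log\log n\big),
$$

with a matching lower bound for every such configuration with $\bar c_1\le0.99n$. So the logarithmic factor in [4] becomes an additive term.

Without a multiplicative bias, $\mathsf{md}$ does not determine even the order of $T$. Take $k\sim n^{1/4}$ and $\bar c_2=\dots=\bar c_k$. If $\bar c_1=2\bar c_2$, the formula gives $T\sim2\ln(4/3)\,k$. If $s\sim n^{2/3}$, it gives $T\sim\frac16k\ln n$. In both cases $\mathsf{md}=\Theta(k)$. The reason is visible in (1). If each logarithm is expanded in powers of $(\bar c_i/\bar c_1)^2$, the linear terms give $\mathsf{md}-1$ up to the weights, and the higher terms account for colors that are nearly tied with the plurality.

Finally, the bias condition cannot be weakened by more than a constant factor for any configuration. Theorem 14 shows that the plurality always fails to win with probability at least $\frac18\exp(-12s^2/(n-s))$.

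**Comparison to previous work.** For two colors, Clementi et al. [7] prove an $O(\log n)$ bound from any configuration, and show that a bias of order $\sqrt{n\log n}$ decides the winner.

For many colors, the strongest bounds we know of are due to Cooper, Mallmann-Trenn, Radzik, Shimizu and Shiraga [8]. Unless all agents become undecided in the first round, they obtain consensus on some color within $O(k\log n)$ rounds for $k=O(\sqrt n/\log^2n)$, and within $O(\sqrt n\log^3n)$ rounds for all $k$. Their lower bound matches up to polylogarithmic factors on a specific configuration. Their theorem needs no bias, so it applies to configurations that ours does not cover. In the biased regime, ours identifies the winner and gives the time for each configuration. The asynchronous version of the dynamics is studied in [1, 11]. Variants that work in synchronized phases reach polylogarithmic time [3, 6, 12], but they are different protocols.

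Configuration-dependent bounds are also known for other rules. D'Archivio [9], building on Shimizu and Shiraga [14], determines the consensus times of 3-Majority and 2-Choices up to logarithmic factors. D'Archivio, Giakkoupis, Giroire and Natale [10] prove lower bounds for $h$-Majority that take nearly tied colors into account. Becker and Panagiotou [5] obtain limit laws for majority-type rules with two colors and no undecided state.

Several of our ingredients come from earlier work. The division into phases, the drift of the plurality's growth rate, and the role of $\mathsf{md}$ after the first round are from [4]. The multiplicative drift of the gap between two colors appears, for instance, in [8]. Controlling the noise over many rounds by martingale inequalities follows [8, 14]. The new ingredient is a potential function that loses one unit per round, up to errors whose sum is of lower order.

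## 2 Preliminaries

**The dynamics.** In each synchronous round, every agent samples one of the $n$ agents uniformly and independently, possibly itself. An undecided agent takes the state of its sample. A colored agent becomes undecided if its sample has a different color, and otherwise keeps its color.

Initially no agent is undecided, $k\ge2$, and $\bar c_1>\bar c_2\ge\dots\ge\bar c_k\ge1$. Colors keep these labels throughout. The convergence time $T$ is the first time at which all agents have the same color, and that color *wins*.

### 2.1 Basic definitions and the potential

**Notation.** Let $x_i$ be the fraction of agents with color $i$. Let $b=\sum_ix_i$ be the decided fraction and $q=1-b$ the undecided fraction. When $x_1>0$, put

$$
r_i=\frac{x_i}{x_1},\qquad\theta_i=1-r_i,\qquad R=\frac b{x_1}=\sum_ir_i,
$$

$$
g=x_1+2q,\qquad h=g-1=1+x_1-2b,\qquad v=\frac1b\sum_ix_i(x_1-x_i).
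$$

We call $\theta_i$ the *relative gap* of color $i$. The number $g$ is the expected growth factor of color 1. We say that color 1 *leads* if $x_1>x_i$ for all $i\ge2$; then $v\ge0$. We write $x_i(t)$, $R(t)$ and so on for values at time $t$, and use a prime for the value one round later.

When color 1 leads, the *potential* is

$$
\Psi=\sum_{i=2}^k\omega_i\ln\frac1{\theta_i}\ \ge0 .
$$

Let $\kappa(y)=L(y)-2(y-1)$.

**Lemma 1 (Weights).** *For $y\ge1$ we have $L(y)\le2y$ and $0\le\kappa'(y)=O(y^{-2})$, so $\kappa$ is bounded. For $i,j\ge2$,*

$$
2\le\omega_i\le4,\qquad\omega_i-2=O(i^{-2}),\qquad\sum_{i=2}^j(\omega_i-2)=\kappa(j).
$$

*Proof.* Let $u=1/L(y)=-\ln(1-\frac1{2y})$. Then $\frac1{2y}\le u\le\min\{\frac1y,\ln2\}$. Since $4\sinh^2(u/2)=\frac1{2y(2y-1)}$, differentiation gives

$$
L'(y)=\frac1{u^2y(2y-1)}=2\Big(\frac{\sinh(u/2)}{u/2}\Big)^2 .
$$

This lies in $[2,4]$ and equals $2+O(y^{-2})$. The claims follow by integration, together with $\omega_2=1/\ln(4/3)$ and a telescoping sum. ∎

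**Parameters of the initial configuration.** Put

$$
\ell=\ln n,\quad\eta=\frac{\sqrt{n\ell}}s,\quad m=\mathsf{md}(\bar{\mathbf c}),\quad p=\Big(\frac{\bar c_1}n\Big)^2,\quad\bar\theta_i=1-\frac{\bar c_i^2}{\bar c_1^2},\quad\bar\theta=\bar\theta_2 .
$$

Then $\bar\Psi=\sum_{i\ge2}\omega_i\ln(1/\bar\theta_i)$ and $T^*=\bar\Psi+\log_2\frac1{pm}$. Since $\bar\theta\ge s/\bar c_1$ and $m\le n/\bar c_1$,

$$
\frac\ell n\le\eta^2\bar\theta^2p\le\frac{\eta^2\bar\theta^2}{m^2}. \tag{2}
$$

For $0\le r<1$ we have $r\le\ln\frac1{1-r}\le r\ln\frac e{1-r}$. Hence

$$
2(m-1)\le\bar\Psi\le4(m-1)\ln(e/\bar\theta). \tag{3}
$$

**Conventions.** Fix $a\ge1$. Constants in $O(\cdot)$ depend only on $a$. We write $X\lesssim Y$ for $X=O(Y)$. Throughout Section 3, $\eta$ is at most a sufficiently small constant depending on $a$. Since $\eta\ge\sqrt{\ell/n}$, this also makes $n$ sufficiently large.

## 3 Analysis of the Undecided-State Dynamics

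### 3.1 The process at a glance

This subsection is an informal guide to the proof.

**First round: *Collapse*.** Each fraction $x_i$ is roughly squared. The decided fraction falls to about $pm$, the ratio $R$ becomes about $m$, and the potential becomes about $\bar\Psi$.

**First phase: *Doubling*.** Most agents are undecided, so all communities double in each round and their ratios hardly change. This lasts about $\log_2\frac1{pm}$ rounds.

**Second phase: *Countdown*.** The growth factor $g$ is now close to $1$. Each gap $\theta_i$ grows by a factor of about $1+x_i$ per round. While $x_1$ is small, about half of the agents are decided, so $\sum_i\ln(1/\theta_i)$ falls by about $\sum_ix_i\approx\frac12$ per round, whatever the shape of the configuration. This explains why $\omega_i\to2$.

The exact weights handle the case of few competitors. If $j$ colors are nearly tied and the rest are negligible, then $g=1$ gives $x_1=1/(2j-1)$. Their gaps grow by the factor $2j/(2j-1)$ per round. Since $\omega_2+\dots+\omega_j=L(j)$, the potential again falls by one. The phase therefore lasts about $\bar\Psi$ rounds.

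**Third phase: *Extinction*.** The remaining minority and undecided agents disappear at a doubly exponential rate.

### 3.2 General bounds

Given the current configuration, let

$$
\mu_i=\mathbf E[x_i'],\qquad\mu=\sum_i\mu_i,\qquad\xi_i=x_i'-\mu_i,\qquad\xi=b'-\mu .
$$

When color 1 leads, also define

$$
\rho_i=\frac{\mu_i}{\mu_1},\qquad\tau_i=1-\rho_i,\qquad\tau=\min_{i\ge2}\tau_i,\qquad M=\frac\mu{\mu_1},\qquad\varepsilon=\sqrt{\frac\ell{n\mu_1}} .
$$

The quantities $\rho_i,\tau_i,M$ are the values of $r_i,\theta_i,R$ at the expected next configuration. The number $\varepsilon$ measures the relative noise of one round.

**Lemma 2 (Expected round).** *We have $\mu_i=x_i(x_i+2q)$. If color 1 leads, then*

$$
\mu_1=gx_1,\qquad\mu=b(g-v),\qquad\tau_i=\theta_i\Big(1+\frac{x_i}g\Big),\qquad\mathbf E[h']=h^2+2bv .
$$

*In particular, $\tau_i\ge\theta_i$, $\rho_i\le r_i$ and $M=R(1-v/g)\le R$. Moreover,*

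$$
\sum_{i\ge2}\omega_i\ln\frac1{\tau_i}=\Psi-D,\qquad\text{where}\quad D=\sum_{i\ge2}\omega_i\ln\Big(1+\frac{x_i}g\Big).
$$

*Proof.* An agent of color $i$ keeps it with probability $x_i+q$, and an undecided agent adopts it with probability $x_i$. This gives $\mu_i$. Since $\sum_ix_i^2=b(x_1-v)$, summing gives $\mu=b(g-v)$. The formula for $\tau_i$ follows from $\mu_1-\mu_i=(x_1-x_i)(g+x_i)$. Finally, since $x_1-2b=g-2$,

$$
\mathbf E[h']=1+gx_1-2b(g-v)=1+g(g-2)+2bv=h^2+2bv .\qquad∎
$$

The last identity is a form of the Plurality Drift lemma of [4]. All our concentration bounds come from the next lemma, which is proved in the Appendix.

**Lemma 3 (Noise).** *For each time $t$, let $f_1,\dots,f_k$ be real numbers determined by the history up to time $t$. Put*

$$
Z_t=\sum_if_i\xi_i,\qquad V_t=\frac\ell n\sum_if_i^2\mu_i,\qquad B_t=\frac\ell n\max_i|f_i| .
$$

*(i) For each fixed $t$, with probability at least $1-2n^{-a-6}$ we have $|Z_t|\lesssim\sqrt{V_t}+B_t$.*

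*(ii) Let $\lambda>0$ be a fixed number such that $B_t\le\lambda$ always. With probability at least $1-2n^{-a-6}$, simultaneously for all $t$,*

$$
\Big|\sum_{u<t}Z_u\Big|\lesssim\lambda+\frac1\lambda\sum_{u<t}V_u .
$$

We apply it to the following linear forms, defined when color 1 leads and set to zero otherwise:

$$
\zeta=\frac{\xi_1}{\mu_1},\qquad\chi=\frac\xi\mu,\qquad z_i=\frac{\xi_i-\rho_i\xi_1}{\mu_1\tau_i}\ \ (i\ge2),\qquad W=\sum_{i\ge2}\omega_iz_i .
$$

In $W$, the coefficient of $\xi_i$ is at most $4/(\mu_1\tau)$ for $i\ge2$. The coefficient of $\xi_1$ is at most $4M/(\mu_1\tau)$ in absolute value. The parameters of these forms therefore satisfy

$$
\begin{array}{lll}
\zeta,\chi:&V\le\varepsilon^2,&B\le\varepsilon^2;\\
z_i:&V\le2\varepsilon^2\rho_i/\tau_i^2,&B\le\varepsilon^2/\tau_i;\\
W:&V\lesssim\varepsilon^2M^2/\tau^2,&B\lesssim\varepsilon^2M/\tau .
\end{array}\tag{4}
$$

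Let $\mathcal E$ be the event that the bound of Lemma 3(i) holds at all times $t<n$ for the $k+3$ forms $\xi_1,\dots,\xi_k$, $\xi$, $\xi-\xi_1$ and $W$. From any starting configuration, $\mathbf P(\mathcal E)\ge1-n^{-a-3}$. All rounds considered below occur before time $n$. On $\mathcal E$,

$$
|\xi_i|\lesssim\sqrt{\frac{\mu_i\ell}n}+\frac\ell n,\qquad|\xi|\lesssim\sqrt{\frac{\mu\ell}n}+\frac\ell n,\qquad\xi_i^2\lesssim\frac\ell n(\mu_i+x_i'). \tag{5}
$$

The third bound follows from the first if $\mu_i\ge\ell/n$. Otherwise, multiply $|\xi_i|\lesssim\ell/n$ by $|\xi_i|\le\mu_i+x_i'$. This bound can be summed over all colors with no dependence on $k$.

**Lemma 4 (One round).** *Suppose that color 1 leads and that $\varepsilon/\tau$ is at most a sufficiently small constant. On $\mathcal E$, color 1 still leads after the round, and the following hold.*

*(a) $|\zeta|,|\chi|\lesssim\varepsilon$, and*

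$$
x_1'=gx_1(1+\zeta),\qquad b'=b(g-v)(1+\chi),\qquad R'=R\Big(1-\frac vg\Big)\frac{1+\chi}{1+\zeta}.
$$

*(b) For $i\ge2$, $|z_i|\lesssim(\varepsilon\sqrt{\rho_i}+\varepsilon^2)/\tau_i$ and $\ln\theta_i'=\ln\tau_i-z_i+O(z_i^2+\varepsilon^2)$. In particular, $\ln\theta_i'=\ln\tau_i+O(\varepsilon/\tau)$.*

*(c) $\Psi'=\Psi-D+W+O(\varepsilon^2M/\tau^2)$, and $|W|\lesssim\varepsilon M/\tau$.*

*Proof.* Part (a) and the bound on $z_i$ follow from (5) and Lemma 2. Since $x_i'-\rho_ix_1'=\xi_i-\rho_i\xi_1$, we have the exact identity

$$
\theta_i'=\tau_i\Big(1-\frac{z_i}{1+\zeta}\Big).
$$

Both $z_i$ and $\zeta$ are small, so $\theta_i'>0$ and

$$
\ln\theta_i'=\ln\tau_i-\frac{z_i}{1+\zeta}+O(z_i^2). \tag{6}
$$

This gives (b), because $|z_i\zeta|\le z_i^2+\zeta^2$.

For (c), multiply (6) by $\omega_i$ and sum over $i$:

$$
\Psi'=\Psi-D+\frac W{1+\zeta}+O\Big(\sum_{i\ge2}z_i^2\Big).
$$

By (4) and the definition of $\mathcal E$, $|W|\lesssim\varepsilon M/\tau$. So replacing $W/(1+\zeta)$ by $W$ costs $O(\varepsilon^2M/\tau)$. By the third bound in (5) and $b'\lesssim\mu$,

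$$
\sum_{i\ge2}z_i^2\lesssim\frac1{\mu_1^2\tau^2}\Big(\frac\ell n(\mu+b')+\xi_1^2\sum_{i\ge2}\rho_i^2\Big)\lesssim\frac{\varepsilon^2M}{\tau^2}.\qquad∎
$$

**Lemma 5 (Decided fraction).** *Suppose that color 1 leads. On $\mathcal E$ we have $h'\ge-O(\sqrt{\ell/n})$. If moreover $b\ge1/4$ and $h\ge-1/16$, then $b'\ge1/4$.*

*Proof.* Lemma 2 gives $\mathbf E[h']\ge0$, and $h'-\mathbf E[h']=\xi_1-2\xi=O(\sqrt{\ell/n})$.

For the second claim it suffices, by (5), to show $\mu\ge3/8$. We have $\mu\ge2b(1-b)+x_1^2$, which settles the case $b\le3/4$. If $b>3/4$, then $x_1=2b-1+h\ge2b-1-\frac1{16}>0$. Hence

$$
\mu\ge2b(1-b)+(2b-1)^2-\tfrac18=1-2b(1-b)-\tfrac18\ge\tfrac38 .\qquad∎
$$

### 3.3 First round: *Collapse*

**Lemma 6.** *On $\mathcal E$, the quantities $x_1(1)$, $b(1)$, $R(1)$ and $\theta_i(1)$ are within a factor $1+O(\eta)$ of $p$, $pm$, $m$ and $\bar\theta_i$, respectively. Moreover, $\Psi(1)=\bar\Psi+O(\eta m)$.*

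*Proof.* At time $0$ we have $q=0$. Therefore $\mu_1=p$, $\mu=pm$, $M=m$, $\tau_i=\bar\theta_i$ and $\Psi-D=\bar\Psi$. By (2), $\varepsilon\le\eta\bar\theta=\eta\tau$. Now apply Lemma 4. ∎

### 3.4 First phase: *Doubling*

Let $t_1$ be the first time $t\ge1$ with $b(t)\ge1/4$.

**Lemma 7.** *On $\mathcal E$ we have $t_1=\log_2\frac1{pm}+O(1)$. At time $t_1$,*

$$
R\le2m,\qquad\tfrac12\bar\theta_i\le\theta_i\le3\bar\theta_i\ \ (i\ge2),\qquad h\ge-O(\sqrt{\ell/n}),\qquad\Psi=\bar\Psi+O(1+\eta m).
$$

*Proof.* We show by induction that, for $1\le t\le t_1$,

$$
x_1(t)\ge\tfrac p2\big(\tfrac43\big)^{t-1},\qquad R(t)\le2m,\qquad\theta_i(t)\ge\tfrac12\bar\theta_i . \tag{7}
$$

For $t=1$ this follows from Lemma 6. Suppose (7) holds up to a time $t<t_1$. The first inequality forces $t=O(\log n)$. At each time $1\le u\le t$ we have

$$
\tfrac32\le2-2b\le g-v\le g\le2,\qquad\varepsilon(u)\lesssim\eta\bar\theta\,(3/4)^{u/2},
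$$

where the bound on $\varepsilon$ uses (2). So Lemma 4 applies. Both $x_1$ and $b$ grow by a factor of at least $4/3$. The value $\ln R$ rises by at most $O(\varepsilon(u))$, and $\ln\theta_i$ falls by at most $O(\varepsilon(u)/\bar\theta)$. These errors sum to $O(\eta)$. Together with Lemma 6, this proves (7) at time $t+1$.

Since $b$ grows geometrically, $\sum_{1\le u<t_1}b(u)\le1$. By Lemma 4(a),

$$
\ln b(u+1)=\ln b(u)+\ln2+O(b(u)+\varepsilon(u)).
$$

Summing gives $\ln b(t_1)=\ln(pm)+(t_1-1)\ln2+O(1)$. Since $b(t_1)\in[\frac14,1]$, this determines $t_1$.

In each of these rounds $\ln(\tau_i/\theta_i)\le b$ and $0\le D\le4b$. Hence $\theta_i(t_1)\le e^{1+O(\eta)}\bar\theta_i\le3\bar\theta_i$. By Lemma 4(c), the potential changes in total by

$$
O\Big(1+\sum_u\frac{\varepsilon(u)\,m}{\bar\theta}\Big)=O(1+\eta m).
$$

The bound on $h$ is Lemma 5. ∎

### 3.5 Second phase: *Countdown*

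Fix $\delta=10^{-9}$. The key lemma is deterministic. It says that the drop $D$ of the potential is $1$, up to errors $|h|$ and $v$. These errors are, to within constant factors, the drifts of $\ln x_1$ and $\ln R$, so their sums will telescope.

**Lemma 8 (Unit drift).** *Suppose that color 1 leads, that $g\ge1/2$ and $R\ge1+\delta$, and that $\theta_i\le20\,\theta_j$ whenever $i\le j$. Then*

$$
D=1+O(|h|+v).
$$

*Proof.* We have $|\ln(1+x_i/g)-\ln(1+x_i)|\le2|h|x_i$. Therefore

$$
D=2\sum_{i\ge2}\ln(1+x_i)+E+O(|h|),\qquad\text{where}\quad E=\sum_{i\ge2}(\omega_i-2)\ln(1+x_i).
$$

The function $\ln(1+y)/y$ is Lipschitz on $[0,1]$. So $\ln(1+x_i)=r_i\ln(1+x_1)+O(x_i(x_1-x_i))$, and

$$
\sum_{i\ge2}\ln(1+x_i)=(R-1)\ln(1+x_1)+O(v). \tag{8}
$$

We claim that

$$
E=\kappa(R)\ln(1+x_1)+O(v). \tag{9}
$$

Put $P=\sum_ir_i\theta_i$, so that $v=x_1P/R$. By Lemma 1, both $E$ and $\kappa(R)\ln(1+x_1)$ are $O(x_1)$. This proves (9) when $P\ge\delta R/80$.

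Suppose that $P<\delta R/80$. Let $j$ be the largest index with $\theta_j\le1/40$; it exists because $\theta_1=0$. For $i\le j$ we have $\theta_i\le1/2$, and so $\theta_i\le2r_i\theta_i$. For $i>j$ we have $r_i\le40r_i\theta_i$. Hence

$$
|R-j|\le\sum_{i\le j}\theta_i+\sum_{i>j}r_i\le40P<\frac{\delta R}2 . \tag{10}
$$

Since $R\ge1+\delta$, it follows that $j\ge2$ and $R/2\le j\le2R$. By Lemma 1,

$$
|E-\kappa(j)\ln(1+x_1)|\lesssim x_1\Big(\sum_{i=2}^j\frac{\theta_i}{i^2}+\sum_{i>j}\frac{r_i}{i^2}\Big).
$$

By (10), the indices $i>j/2$ contribute $O(P/j^2)$ to the bracket. For $i\le j/2$, the gap $\theta_i$ is at most $20$ times the average gap over the indices in $(j/2,j]$. By (10) that average is $O(P/j)$. So the right-hand side is $O(x_1P/j)=O(v)$. Also $|\kappa(R)-\kappa(j)|\lesssim|R-j|/j^2\lesssim P/R$. This proves (9).

Since $L(R)=2(R-1)+\kappa(R)$, equations (8) and (9) give

$$
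D=L(R)\ln(1+x_1)+O(|h|+v).
$$

The definition of $h$ gives $x_1=(1-h)/(2R-1)$. Thus $\ln(1+x_1)$ differs from $\ln(1+\frac1{2R-1})=1/L(R)$ by at most $|h|/(2R-1)$. As $L(R)\le2R$, we conclude that $L(R)\ln(1+x_1)=1+O(|h|)$. ∎

We next show that the hypotheses of Lemma 8 persist. Call a time *regular* if $x_1>0$ and

$$
b\ge\tfrac14,\qquad h\ge-\tfrac1{16},\qquad R\le4m,\qquad\theta_i\ge\tfrac14\bar\theta\ \ (i\ge2).
$$

Let $H=\lceil(m/\eta)\ln(e/\bar\theta)\rceil$. By (2) and $\bar\theta\ge1/n$, we have $H\lesssim\sqrt{n\ell}$. Let $t_2$ be the first time $t\ge t_1$ such that $t$ is not regular, or $R(t)\le1+\delta$, or $t=t_1+H$.

At every time in $[t_1,t_2)$ we have $x_1\ge1/(16m)$, $\frac12\le g\le2$, $M\le4m$ and $\tau\ge\bar\theta/4$. By (2) and the inequality $\bar\theta^2\ln(e/\bar\theta)\le1$,

$$
\varepsilon^2\lesssim\frac{\eta^2\bar\theta^2}m\lesssim\eta^2\bar\theta^2x_1,\qquad\sum_{u=t_1}^{t_2-1}\varepsilon(u)^2\lesssim H\,\frac{\eta^2\bar\theta^2}m\lesssim\eta . \tag{11}
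$$

In particular, Lemma 4 applies at all these times.

For the rest of this subsection, $t\in[t_1,t_2]$ and $\sum_u$ denotes a sum over $t_1\le u<t$. Put

$$
U_i(t)=\sum_ux_i(u)\frac{\bar\theta^2}{\theta_i(u)^2},\qquad A_i(t)=\sum_u\ln\Big(1+\frac{x_i(u)}{g(u)}\Big).
$$

By (4) and (11), each of the forms $\zeta,\chi,z_i,W$ has $B\lesssim\eta^2$ at times in $[t_1,t_2)$. The form $z_i$ has $V\lesssim\eta^2x_i\bar\theta^2/\theta_i^2$, and $W$ has $V\lesssim\eta^2m$.

Set these forms to zero outside $[t_1,t_2)$. This is allowed in Lemma 3 because $t_1$ and $t_2$ are stopping times. Apply Lemma 3(ii) with $\lambda=\sqrt\eta$ to $\zeta$ and $\chi$, with $\lambda=\eta$ to each $z_i$, and with $\lambda=\eta m$ to $W$. We obtain an event $\mathcal F$, of probability at least $1-n^{-a-3}$, on which for all $t\in[t_1,t_2]$ and $i\ge2$,

$$
\Big|\sum_u\zeta\Big|+\Big|\sum_u\chi\Big|\lesssim\sqrt\eta,\qquad
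\Big|\sum_uz_i\Big|\lesssim\eta(1+U_i(t)),\qquad
\Big|\sum_uW\Big|\lesssim\eta(m+t-t_1). \tag{12}
$$

**Lemma 9 (Stability).** *On $\mathcal E\cap\mathcal F$, the following hold for every $t\in[t_1,t_2]$.*

*(a) The time $t$ is regular.*

*(b) $\sum_u(|h(u)|+v(u))\lesssim\ln(em)+\eta(t-t_1)$.*

*(c) $\theta_i(t)\le20\,\theta_j(t)$ whenever $i\le j$.*

*Proof.* All times in $[t_1,t)$ are regular by the definition of $t_2$. By Lemmas 4, 5 and 7, at every time in $[t_1,t]$ color 1 leads, $b\ge1/4$, and $h\ge-O(\sqrt{\ell/n})$.

*The plurality and the ratio $R$.* Take logarithms in Lemma 4(a) and use (11) and (12):

$$
\ln\frac{x_1(t)}{x_1(t_1)}=\sum_u\ln(1+h)+O(\sqrt\eta),\qquad
\ln\frac{R(t)}{R(t_1)}=\sum_u\ln\Big(1-\frac vg\Big)+O(\sqrt\eta). \tag{13}
$$

The second equation gives $R(t)\le2m\,e^{O(\sqrt\eta)}\le4m$.

Since $-O(\sqrt{\ell/n})\le h\le1$ and $\sqrt{\ell/n}\le\eta$, we have $|h|\le2\ln(1+h)+O(\eta)$. Since $g\le2$, we have $v\le-2\ln(1-v/g)$. Moreover, $x_1(t)/x_1(t_1)\le8m$ and $R(t_1)/R(t)\le2m$. Substituting these bounds in (13) proves (b).

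*The gaps.* By Lemma 4(b) and (11), $z_i^2\lesssim\eta^2x_i\bar\theta^2/\theta_i^2+\varepsilon^2$. Summing Lemma 4(b) and using (11) and (12), we get

$$
\ln\frac{\theta_i(t)}{\theta_i(t_1)}=A_i(t)+O\big(\eta(1+U_i(t))\big). \tag{14}
$$

The increment of $A_i$ at time $u$ lies between $x_i(u)/3$ and $\ln3$. By regularity, $U_i(t)\le16\sum_ux_i(u)\le48A_i(t)$. Since $\eta$ is small and $\theta_i(t_1)\ge\bar\theta/2$, equation (14) yields

$$
\theta_i(t)\ge\tfrac14\bar\theta\,e^{A_i(t)/2}.
$$

This completes the proof of (a). The last inequality holds at all times in $[t_1,t_2]$, so we may insert it in the definition of $U_i$:

$$
U_i(t)\le48\sum_u\big(A_i(u+1)-A_i(u)\big)e^{-A_i(u)}\le144\int_0^\infty e^{-y}\,dy=144 .
$$

Hence (14) improves to

$$
\ln\frac{\theta_i(t)}{\theta_i(t_1)}=A_i(t)+O(\eta). \tag{15}
$$

*The order of the colors.* Part (c) is trivial for $i=1$, so let $2\le i<j$. By Lemma 7 and $\bar\theta_i\le\bar\theta_j$, the inequality $\theta_i\le6\theta_j$ holds at time $t_1$. Let $t_0$ be the last time in $[t_1,t]$ at which it holds. If $t_0=t$ we are done.

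Otherwise, the increment of $A_i-A_j$ at time $t_0$ is at most $\ln3$. At each later time before $t$ we have $x_i<x_j$, so the increment is negative. Applying (15) at times $t_0$ and $t$ gives $\theta_i(t)/\theta_j(t)\le18e^{O(\eta)}\le20$. ∎

**Lemma 10 (Length of the countdown).** *On $\mathcal E\cap\mathcal F$, the time $t_2$ is regular, $R(t_2)\le1+\delta$, and*

$$
t_2-t_1=\bar\Psi+O\big(\eta\bar\Psi+\ln(em)\big).
$$

*Proof.* Let $N=t_2-t_1$. By Lemma 9(c), Lemma 8 applies at every time in $[t_1,t_2)$. By (11), the error term in Lemma 4(c) is $O(\eta^2)$ at these times. Thus each of these rounds satisfies

$$
\Psi'=\Psi-1+W+O(|h|+v+\eta^2).
$$

Sum over the $N$ rounds. Using (12), Lemma 9(b) and the value of $\Psi(t_1)$ from Lemma 7, we obtain

$$
N=\bar\Psi-\Psi(t_2)+O\big(\eta N+\eta m+\ln(em)\big). \tag{16}
$$

Since $\Psi(t_2)\ge0$ and $\eta$ is small, (16) and (3) give

$$
N\lesssim\bar\Psi+m\lesssim m\ln(e/\bar\theta).
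$$

For small $\eta$ this implies $N<H$. The time $t_2$ is regular by Lemma 9(a), so the only remaining reason to stop is $R(t_2)\le1+\delta$.

It follows that $\sum_{i\ge2}r_i(t_2)\le\delta$, and hence $\Psi(t_2)=O(1)$. Substitute this in (16), together with $N\lesssim\bar\Psi+m$ and $m\le1+\bar\Psi/2$. ∎

### 3.6 Third phase: *Extinction*

**Lemma 11.** *From any configuration with $x_1>0$, $b\ge1/4$ and $R\le1+\delta$, color 1 wins within $O(\log\log n)$ rounds with probability at least $1-n^{-a-1}$.*

*Proof.* Let $y=b-x_1$ be the fraction of agents with a color other than 1. Then

$$
\mathbf E[y']\le y(y+2q),\qquad\mathbf E[q']=q^2+b^2-\sum_ix_i^2\le q^2+2y . \tag{17}
$$

In the first two steps we work on the event $\mathcal E$ for the process started from the given configuration.

*Step 1.* As long as $q\le3/4$ and $R\le1+2\delta$, we have $y\le2\delta$, $\tau\ge1/2$ and $\mu_1\ge x_1^2\ge1/25$. Lemma 4(a), (5) and (17) then give

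$$
R'\le R\big(1+O(\sqrt{\ell/n})\big),\qquad q'\le\tfrac34q+5\delta .
$$

Both conditions therefore persist for $100$ rounds, after which $q\le21\delta$ and $y\le2\delta$. At that point $\varphi:=\max\{q,\sqrt y\}$ is at most $10^{-4}$.

*Step 2.* By (17), $\mathbf E[q']\le3\varphi^2$ and $\mathbf E[y']\le3\varphi^3$. The bounds on $\xi$ and $\xi-\xi_1$ in $\mathcal E$ give

$$
q'\le3\varphi^2+O(\sqrt{\ell/n}),\qquad y'\le4\varphi^3+O(\ell/n).
$$

So, whenever $\varphi\le10^{-4}$,

$$
\varphi'\le2\varphi^{3/2}+O(\sqrt{\ell/n})\le\max\{\varphi^{5/4},n^{-1/3}\}.
$$

Hence $\varphi\le n^{-1/3}$ after $O(\log\log n)$ rounds, and this remains true up to time $n$.

*Step 3.* Let $Y=y+n^{-1/6}q\le1$. If $\varphi\le n^{-1/3}$, then (17) gives

$$
\mathbf E[Y']\le5n^{-1/6}Y\le n^{-1/7}Y .
$$

Start at the first time with $\varphi\le n^{-1/3}$, and run $J=\lceil7(a+4)\rceil$ more rounds. Let $\mathcal G$ be the event that $\varphi\le n^{-1/3}$ at the beginning of each of these rounds. Iterating the last inequality shows that the final value of $Y$ satisfies $\mathbf E[Y\mathbf 1_{\mathcal G}]\le n^{-a-4}$.

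Unless all agents have color 1, we have $Y\ge n^{-7/6}$. By Markov's inequality, the probability that $\mathcal G$ holds and color 1 has not won is at most $n^{-a-2}$. By Step 2, $\mathcal E$ implies $\mathcal G$. Adding the failure probability of $\mathcal E$ completes the proof. ∎

We can now state and prove the main result. Recall that $\bar\Psi$ and $T^*$ are defined in (1).

**Theorem 12.** *For every $a\ge1$ there are constants $A,C>0$ with the following property. Let $2\le k\le n$, and let $\bar{\mathbf c}$ be any initial configuration without undecided agents whose bias satisfies $s\ge A\sqrt{n\ln n}$. Then, with probability at least $1-n^{-a}$, the plurality color wins and*

$$
|T-T^*|\le C\Big(\frac{\sqrt{n\ln n}}s\,\bar\Psi+\ln\mathsf{md}(\bar{\mathbf c})+\ln\ln n\Big).
$$

*Proof.* Choose $A$ so large that $\eta\le1/A$ is small enough for the preceding lemmas. On $\mathcal E\cap\mathcal F$, Lemmas 7 and 10 give

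$$
t_2=T^*+O(\eta\bar\Psi+\ln(em)).
$$

No configuration before time $t_2$ is monochromatic. Indeed, at time $0$ there are at least two colors. At times $1\le t<t_1$ we have $b<1/4$. At times $t_1\le t<t_2$ we have $R>1+\delta$. Hence $T\ge t_2$.

By Lemma 10, the configuration at time $t_2$ satisfies the hypotheses of Lemma 11. By the strong Markov property, color 1 wins by time $t_2+O(\log\log n)$, except with probability $n^{-a-1}$. The total failure probability is at most $2n^{-a-3}+n^{-a-1}\le n^{-a}$. ∎

**Corollary 13.** *For every $a\ge1$ there is a constant $A$ such that, if $s\ge A\sqrt{n\ln n}$, the following hold with probability at least $1-n^{-a}$.*

*(a) The plurality color wins and $T=O(\bar\Psi+\log(n/\bar c_1)+\log\log n)$. If $\bar c_1\le0.99n$, then $T$ has exactly this order.*

*(b) If also $\bar c_1\ge(1+\alpha)\bar c_2$ for a constant $\alpha>0$, then (a) holds with $\mathsf{md}(\bar{\mathbf c})$ in place of $\bar\Psi$, with constants depending on $a$ and $\alpha$.*

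*Proof.* Apply Theorem 12 with $a+1$, and enlarge $A$ so that $C\eta\le1/4$. By (3), $C\ln m\le\bar\Psi/4+O(1)$. Therefore

$$
\tfrac12T^*-O(\log\log n)\le T\le\tfrac32T^*+O(\log\log n). \tag{18}
$$

Since $1\le m\le n/\bar c_1$, the term $\log_2\frac1{pm}$ lies between $\log_2(n/\bar c_1)$ and $2\log_2(n/\bar c_1)$. This gives the upper bound in (a).

Now let $\bar c_1\le0.99n$, so that $pm\le0.99$. On $\mathcal E$, (5) gives $q(1)\ge1/200$. Since $\mathbf E[q']\ge q^2$, it also gives $q'\ge q^2/2$ whenever $q\ge n^{-1/5}$. By induction, $q(t)\ge2\cdot400^{-2^{t-1}}$ for as long as this bound is at least $n^{-1/5}$. Hence $T\ge\log_2\ln n-O(1)$. Combined with (18), this gives $T=\Omega(T^*+\log\log n)$ and proves (a).

In (b) we have $\bar\theta\ge\alpha/(1+\alpha)$, so (3) gives $\bar\Psi=\Theta(m-1)$. ∎

## 4 The bias cannot be reduced

The fluctuations of the first round alone can erase a bias below $\sqrt{n\log n}$, whatever the other colors look like. The conventions on $\eta$ do not apply in this section.

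We use the Bretagnolle–Huber inequality [15, Lemma 2.6]. For distributions $\pi_1,\pi_2$ on a finite set, it states that

$$
\sum_u\min\{\pi_1(u),\pi_2(u)\}\ge\tfrac12e^{-\mathrm{KL}(\pi_2\|\pi_1)}.
$$

**Theorem 14.** *From every initial configuration with at least two colors and no undecided agents, the plurality color fails to win with probability at least*

$$
\frac18\exp\Big(-\frac{12s^2}{n-s}\Big).
$$

*In particular, if $s=o(\sqrt{n\log n})$, the failure probability is $n^{-o(1)}$.*

*Proof.* Here $x_i=\bar c_i/n$. After the first round the community sizes $C_1,\dots,C_k$ are independent, and $C_i$ has law $\pi_i=\mathrm{Bin}(\bar c_i,x_i)$.

For $0\le u,w\le\bar c_2$, let $F(u,w)$ be the probability that color 1 wins given $C_1=u$ and $C_2=w$. The dynamics treats colors symmetrically, so $F(u,w)+F(w,u)\le1$. With $\nu=\min\{\pi_1,\pi_2\}$, the failure probability is at least

$$
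\sum_{u,w\le\bar c_2}\nu(u)\nu(w)\big(1-F(u,w)\big)\ge\frac12\Big(\sum_u\nu(u)\Big)^2\ge\frac18e^{-2\,\mathrm{KL}(\pi_2\|\pi_1)} .
$$

It remains to bound the divergence. For $u\le\bar c_2$,

$$
\binom{\bar c_2}u\Big/\binom{\bar c_1}u=\prod_{j=\bar c_2+1}^{\bar c_1}\Big(1-\frac uj\Big)\le\Big(1-\frac u{\bar c_1}\Big)^s .
$$

Take the expectation of $\ln(\pi_2(u)/\pi_1(u))$ under $\pi_2$, whose mean is $\bar c_2x_2$. By Jensen's inequality,

$$
\mathrm{KL}(\pi_2\|\pi_1)\le s\ln\frac{1-x_2^2/x_1}{1-x_1}+\bar c_2\Big(x_2\ln\frac{x_2}{x_1}+(1-x_2)\ln\frac{1-x_2}{1-x_1}\Big).
$$

Applying $\ln y\le y-1$ to each logarithm gives

$$
\mathrm{KL}(\pi_2\|\pi_1)\le\frac{2s(x_1-x_2)}{1-x_1}+\bar c_2\,\frac{(x_1-x_2)^2}{x_1(1-x_1)}\le\frac{3s^2}{n-\bar c_1}.
$$

Finally, $\bar c_1+\bar c_2\le n$ implies $n-\bar c_1\ge(n-s)/2$. ∎

## 5 Open Problems

Theorem 12 does not cover configurations with $s=o(\sqrt{n\log n})$. There the winner can be random, and the gaps in (1) should presumably be replaced by gaps that include the early fluctuations. It would be interesting to find the leading term of the convergence time for each such configuration.

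We have also not determined the coefficients of the $\log\mathsf{md}$ and $\log\log n$ terms. Finding them would be a step towards limit laws like those of [5]. A further question is whether a potential with unit drift gives a similar formula in the population protocol model.

## A Appendix

*Proof of Lemma 3.* This is the standard exponential supermartingale argument. Condition on the history up to time $t$. For each agent $j$, let $X_j=f_i/n$ if it has color $i$ at time $t+1$, and $X_j=0$ if it is undecided. The $X_j$ are independent, and

$$
Z_t=\sum_j(X_j-\mathbf E X_j),\qquad\sum_j\mathbf E X_j^2=\frac1n\sum_if_i^2\mu_i=\frac{V_t}\ell .
$$

Let $\lambda>0$ satisfy $\lambda\ge B_t$, and put $\sigma=\pm\ell/\lambda$. Then $|\sigma X_j|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$
\mathbf E\,e^{\sigma(X_j-\mathbf EX_j)}\le e^{\sigma^2\mathbf EX_j^2},\qquad\text{and hence}\qquad\mathbf E\,e^{\sigma Z_t}\le e^{\ell V_t/\lambda^2}. \tag{19}
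$$

Under the hypothesis of (ii), the process

$$
\exp\Big(\sigma\sum_{u<t}Z_u-\frac\ell{\lambda^2}\sum_{u<t}V_u\Big)
$$

is therefore a nonnegative supermartingale that starts at $1$. By the maximal inequality for nonnegative supermartingales, it ever exceeds $n^{a+6}$ with probability at most $n^{-a-6}$. Taking both signs of $\sigma$, we find that with probability at least $1-2n^{-a-6}$, for all $t$,

$$
\Big|\sum_{u<t}Z_u\Big|\le(a+6)\lambda+\frac1\lambda\sum_{u<t}V_u .
$$

This proves (ii).

For (i), condition on the history and take $\lambda=\sqrt{V_t}+B_t$. If this is zero, then $Z_t=0$. Otherwise, (19) and Markov's inequality give $|Z_t|\le(a+7)\lambda$ with probability at least $1-2n^{-a-6}$. ∎
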